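\documentclass[11pt]{amsart}

\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\algb}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}

\begin{document}

\title[Exact average consensus with three-bit messages]{Randomized Exact Average Consensus with Three-Bit Messages in Eventually Connected Networks, Given a Size Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anonymous agents broadcast over a directed, time-varying network, in synchronous rounds, and never learn who hears them. The network is only eventually strongly connected, so the gaps between contacts may grow without bound. We ask how many bits a message must carry for the agents to compute the average of their inputs.

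Against an oblivious adversary, and given any upper bound $N$ on the number $n$ of agents, three bits suffice. With any prescribed probability less than one, our algorithm delivers an infinite stream of data from every agent to every other agent without error, even under asynchronous starts. In particular, all estimates converge to the exact average. With finite messages this is impossible on every dynamic graph that is not eventually strongly connected. When no bound is known, a message length that grows arbitrarily slowly with $n$ suffices for exact average consensus. These algorithms use unbounded memory and are not time efficient.

Against an adversary that knows the random choices in advance, we prove that accuracy $\eps$ with probability $2/3$ requires $\log\log N+2\log(1/\eps)-16$ bits, for $\eps\le1/30$ and $N\ge\eps^{-24}$, whatever the memory and the running time. For inputs in $[0,1]$, this is optimal up to the coefficient of $\log(1/\eps)$ and an additive constant.
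\end{abstract}

\maketitle

\section{Introduction}

We study \emph{average consensus} in a set $V$ of $n$ agents. Agent $u$ holds an input $\theta_u\in\mathbb R$ and maintains an estimate $x_u$ of $\theta:=(1/n)\sum_{u}\theta_u$. An execution \emph{$\eps$-computes the average} if all estimates eventually stay within $\eps$ of $\theta$. It achieves \emph{exact average consensus} if they all converge to $\theta$.

Our agents have no identifiers and no leader. They communicate by broadcast over directed links that change with time. A sender does not know its out-degree, and a receiver does not know where a message comes from. Deterministic agents cannot compute the average in this setting~\cite{HT15}. Charron-Bost and Lambein-Monette~\cite{CL18} showed that randomized agents can approximate it, by computing minima of exponential random variables.

Their basic algorithm $\mathcal R$ only needs \emph{eventual strong connectivity}: the links that appear infinitely often form a strongly connected graph. However, each of its messages contains of the order of $\eps^{-2}$ numbers. Their quantized algorithm $\overline{\mathcal R}$ sends the entries in turn, using $O(\log\log n)$ bits for fixed $\eps$, and assumes strong connectivity in every round. They point out that it may already fail if connectivity only holds over pairs of consecutive rounds, because the adversary can then block one entry forever.

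This difficulty arises whenever a long message is cut into pieces. The pieces received by an agent come from unknown senders. Those that bring news may be an arbitrarily sparse subsequence, hidden among those that do not. It is thus natural to expect that weak connectivity must be paid for with long messages.

\subsection{Contribution}

We show that it need not be. As in~\cite{CL18}, rounds are synchronous and the adversary that selects the graphs is \emph{oblivious} to the random choices.

Our main result (Theorem~\ref{theo:main}) is an algorithm $\algb$ with an alphabet of six symbols. Given a bound $N\ge n$ and an error probability $\eta>0$, it implements reliable all-to-all broadcast of infinite bit streams, with distinct sender names, on every eventually strongly connected dynamic graph. The agents may start in different rounds, and $\eta$ bounds the probability of any failure during the whole infinite execution. Exact average consensus with three-bit messages follows (Corollary~\ref{coro:avg}), with no prior bound on the inputs. The connectivity assumption is necessary, graph by graph (Proposition~\ref{prop:nec}). If no bound $N$ is available, then $\log g(n)+O(1)$ bits suffice with probability $1-\eta$, for any prescribed non-decreasing unbounded function $g$ (Theorem~\ref{theo:nobound}).

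The algorithm combines two ideas. First, agents stay silent at random and later publish the rounds in which they did so. A group whose members exchange these logs can identify, in retrospect, messages that came from outside the group, however rare they are. Second, an agent encodes all it knows in the bias of a coin, and each piece of knowledge is placed at a secret random scale. An unknown mixture of such coins can then be partly decoded from four of its moments.

We then show that obliviousness is essential. The algorithm $\mathcal R$ has a stronger property than ours: with high probability, its random choices are good for all dynamic graphs at once. We prove that any algorithm with this property needs $\log\log N+2\log(1/\eps)-16$ bits when $\eps\le1/30$ and $N\ge\eps^{-24}$ (Theorem~\ref{theo:lower}). Exact consensus then needs $\Omega(\log N)$ bits instead of three. Conversely, $\log\log N+O(\log(1/\eps))$ bits suffice for inputs in $[0,1]$ and a fixed error probability (Theorem~\ref{theo:upper}). The doubly logarithmic term in~\cite{CL18} is therefore unavoidable for this stronger guarantee.

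Our results concern channel capacity only. No bound on convergence time is possible under eventual connectivity. Moreover, $\algb$ uses unbounded memory and is extremely slow even on well connected networks.

\subsection{Related works}

The work closest to ours is~\cite{CL18}, which builds on the estimation of sums by exponential minima~\cite{MS06,KLO10}. Linear methods use doubly stochastic weights~\cite{NOOT09} or, like Push-Sum~\cite{KDG03}, require a sender to know how many agents receive its message.

Blanc, Di Luna and Viglietta~\cite{BDV26} recently computed exact input frequencies, deterministically and in polynomial time, with one-bit broadcasts, given a leader or a linear bound on the size. Castronuovo, Dennunzio and Margara~\cite{CDM27} obtained further results on counting with one-bit messages. These one-bit algorithms are designed for bidirectional graphs that are connected in every round. For directed graphs, Di Luna and Viglietta~\cite{DV26} count in linear time using leaders, out-degrees, unbounded messages and strong connectivity in every round. Communication under eventual connectivity is the classical end-to-end problem; see~\cite{Slide}. There, a node can tell its links apart, so the question of attributing a message to its sender does not arise. We know of no earlier algorithm for average consensus in our model whose alphabet is independent of the size of the network and of the accuracy. Table~\ref{table} gives a comparison.

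Several of our tools are borrowed. Sending a number as the law of a random symbol underlies probabilistic quantization~\cite{ACR08} and coding for permutation channels~\cite{Makur}. Identifying an arbitrary mixture of $p$ binomial laws takes $2p-1$ trials per sample~\cite{Teicher}; our random scales serve to avoid this dependence on $p$. The lower bound uses a form of the locking sequences of Blum and Blum~\cite{BB75}, and an elementary lemma in the spirit of absorption in finite algebras~\cite{BK12}. Theorem~\ref{theo:upper} uses sampling by geometric levels~\cite{FM85,GT01}.

\begin{table}
\caption{Average consensus by anonymous broadcast, for a fixed error probability}\label{table}
\centering\small
\begin{tabular}{l l p{5.6cm}}
\toprule
Algorithm & Message size & Restrictions\\
\midrule
Ref.~\cite{BDV26} * & $1$ & bidirectional, connected in every round, leader or bound $N$, integer inputs\\
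$\overline{\mathcal R}$~\cite{CL18} & $O(\log\log n+\log\frac1\eps)$ & strongly connected in every round, bounded inputs\\
$\mathcal R$, rounded~\cite{CL18} & $O(\eps^{-2}(\log\log n+\log\frac1\eps))$ & bounded inputs\\
Corollary~\ref{coro:avg} * & $3$ & oblivious adversary, bound $N$, unbounded memory\\
Theorem~\ref{theo:nobound} * & $\log g(n)+O(1)$ & oblivious adversary, unbounded memory\\
Theorem~\ref{theo:upper} & $\log\log N+O(\log\frac1\eps)$ & bound $N$, bounded inputs\\
\bottomrule
\end{tabular}

\smallskip
* Exact average. The last four rows assume eventual strong connectivity only.
\end{table}

\subsection*{Organization}
Section~\ref{sec:prelim} contains the model and the probabilistic tools. The algorithm $\algb$ is described and proved correct in Section~\ref{sec:alg}, and Section~\ref{sec:nobound} treats networks of unknown size. Section~\ref{sec:omni} deals with an adversary that knows the random choices. Section~\ref{sec:concl} concludes.

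\section{Preliminaries}\label{sec:prelim}

\subsection{Computation model}

We use the round model of~\cite{CL18}. In round $t\ge1$, each active agent broadcasts one symbol, receives the multiset of the symbols sent by its in-neighbors in a directed graph $G_t=(V,E_t)$, and updates its state. Each $G_t$ has a self-loop at every node. All agents run the same code, and they have independent sources of randomness.

Agent $u$ is passive during the first $s_u\ge0$ rounds, in which it neither sends nor receives. Its \emph{local round} $k$ is round $s_u+k$, and it does not know $s_u$. Except in Section~\ref{sec:omni}, the adversary is oblivious: the \emph{dynamic graph} $(G_t)_{t\ge1}$ and the numbers $s_u$ are fixed before any random choice is made. We write $\log$ for the logarithm in base~$2$.

\subsection{Dynamic graphs}

An edge is \emph{recurrent} if it belongs to infinitely many of the sets $E_t$. The dynamic graph is \emph{eventually strongly connected} if its recurrent edges form a strongly connected graph on $V$. Because of the self-loops, this is equivalent to the definition by graph products in~\cite{CL18}.

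\begin{prop}\label{prop:nec}
Fix a dynamic graph that is not eventually strongly connected, and an algorithm with a countable alphabet. There are inputs in $[0,1]$ for which exact average consensus has probability zero.
\end{prop}

\begin{proof}
Some non-empty set $S\subsetneq V$ receives only finitely many messages from $V\setminus S$. Fix the inputs in $S$ and an agent $u\in S$. There are countably many ways to assign symbols to these messages. For each of them, the limit of $x_u$, when it exists, is a function of the random choices in $S$, and its law has countably many atoms. Choose the inputs outside $S$ so that $\theta$ is none of these atoms.
\end{proof}

\subsection{Binomial random variables}

Let $\mathrm{Bin}(4,y)$ denote the law of the sum of four independent bits, each equal to $1$ with probability $y$.

\begin{lemma}\label{lemma:est}
Let $f=\ell_1\ell_2\ell_3\ell_4$, where each $\ell_i$ is an affine function with $\abs{\ell_i}\le1$ on $[0,1]$. For $j\in\set{0,\dots,4}$, let $\hat f(j)$ be the mean of $\prod_i\ell_i(b_i)$ over the vectors $b\in\set{0,1}^4$ with $j$ ones. Then $|\hat f|\le1$, and $\mathbb E[\hat f(B)]=f(y)$ if $B\sim\mathrm{Bin}(4,y)$.
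\end{lemma}

\begin{proof}
Write $B=b_1+\dots+b_4$. Then $\hat f(B)=\mathbb E[\prod_i\ell_i(b_i)\mid B]$, and the $b_i$ are independent.
\end{proof}

We also use the following form of the Azuma--Hoeffding inequality~\cite{Hoeffding}.

\begin{lemma}\label{lemma:azuma}
Let $X_1,\dots,X_m$ take values in $[-1,1]$ and be adapted to a filtration $(\mathcal F_j)$. For every $\tau>0$,
\[
\Pr\Big[\Big|\sum_{j=1}^m\big(X_j-\mathbb E[X_j\mid\mathcal F_{j-1}]\big)\Big|\ge\tau\Big]\le2\exp\Big(-\frac{\tau^2}{2m}\Big).
\]
\end{lemma}

\section{Randomized algorithm}\label{sec:alg}

In this section, the agents know an integer $N\ge\max\set{n,2}$ and a number $\eta\in(0,1/2)$. At the beginning of its local round $k$, agent $u$ is handed a bit $\mu_u(k)$ to broadcast. This bit may depend on the execution so far.

\subsection{Encoding a set as a bias}

For a positive integer $\rho$ and a finite or infinite set $K$ of positive integers, let
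\[
\gamma_\rho:=2^{-N6^{\rho}},\qquad y(K):=\sum_{\rho\in K}\gamma_\rho .
\]
We have $\gamma_{\rho+1}=\gamma_\rho^6$, $\gamma_\rho\le1/(2048N)$, and $\sum_{\rho'>\rho}\gamma_{\rho'}\le\gamma_\rho/4$. Hence, if the least element $\rho$ of the symmetric difference $K\triangle K'$ belongs to $K$, then
\begin{equation}\label{eq:gap}
\tfrac34\gamma_\rho\le y(K)-y(K')\le\tfrac54\gamma_\rho .
\end{equation}
In particular, $y$ is injective. For a set $A$ of positive integers, define
\[
f_{A,\rho}(y):=d^2\,\big(d-\tfrac12\gamma_\rho\big)\big(\tfrac32\gamma_\rho-d\big),\qquad\text{where } d=y-y(A).
\]
This polynomial satisfies the hypothesis of Lemma~\ref{lemma:est}. A positive value certifies the presence of $\rho$.

\begin{lemma}\label{lemma:sound}
If $f_{A,\rho}(y(K))>0$, then $\rho\in K$.
\end{lemma}

\begin{proof}
The hypothesis gives $\gamma_\rho/2<y(K)-y(A)<3\gamma_\rho/2$. By~\eqref{eq:gap}, the least element $\rho'$ of $K\triangle A$ lies in $K$, and $2/5<\gamma_{\rho'}/\gamma_\rho<2$. Thus $\rho'=\rho$.
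\end{proof}

The next lemma shows that some certificate remains positive on a mixture, unless the weights of the mixture are tuned to the scales $\gamma_\rho$. It explains why the degree, and hence the alphabet, need not grow with $N$. Let $I_\rho:=[\gamma_\rho^5,\gamma_\rho]$. These intervals are pairwise disjoint.

\begin{lemma}\label{lemma:mix}
Let $1\le p\le N$, and let $K,K_1,\dots,K_p$ satisfy $y(K_v)>y(K)$ for every $v$. Put $\rho_v:=\min(K_v\triangle K)$, so that $\rho_v\in K_v\setminus K$. Let $w_1,\dots,w_p$ be positive numbers such that no ratio $w_v/w_{v'}$ lies in $I_{\rho_1}\cup\dots\cup I_{\rho_p}$. Then there are $\rho\in\set{\rho_1,\dots,\rho_p}$ and a finite set $A$ such that
\[
\sum_{v=1}^pw_v\,f_{A,\rho}(y(K_v))>0 .
\]
\end{lemma}

\begin{proof}
It is enough to prove the inequality for $A=K$. By continuity, it then holds for a large finite initial part of $K$.

Write $g_v:=\gamma_{\rho_v}$. Choose an index that maximizes $w_vg_v^3$, and let $w$, $\rho$ and $\gamma$ be the values of $w_v$, $\rho_v$ and $g_v$ at this index. Let $F_v:=f_{K,\rho}(y(K_v))$. By~\eqref{eq:gap}, $y(K_v)-y(K)\in[3g_v/4,5g_v/4]$. There are three cases.
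\begin{itemize}
\item If $\rho_v=\rho$, then $F_v\ge\frac9{16}\cdot\frac3{16}\gamma^4\ge\gamma^4/10$.
\item If $\rho_v>\rho$, then $g_v\le\gamma^6$ and $\abs{F_v}\le2g_v^2\gamma^2$. By maximality, $w/w_v\ge g_v^3/\gamma^3\ge g_v^5$. This ratio is not in $I_{\rho_v}$, so $w/w_v>g_v$. Hence $w_v\abs{F_v}\le2wg_v\gamma^2\le2w\gamma^5$.
\item If $\rho_v<\rho$, then $\gamma\le g_v^6$. By maximality, $w_v/w\le\gamma^3/g_v^3\le\gamma$. This ratio is not in $I_\rho$, so $w_v/w<\gamma^5$. Since $\abs{F_v}\le1$, we get $w_v\abs{F_v}\le w\gamma^5$.
\end{itemize}
The sum is therefore at least $w\gamma^4(1/10-2N\gamma)$, which is positive.
\end{proof}

\subsection{Description of the algorithm}

The alphabet consists of a \emph{blank} and of the five \emph{digits} $0,\dots,4$. Agent $u$ draws a name $\iota_u$. In each local round $k$, it draws a fair bit $r_u(k)$ and a random integer $z$. It \emph{speaks}, that is, sends a digit, exactly when $r_u(k)=1$. We set $r_u(k):=0$ for $k\le0$.

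In the same round, $u$ creates the \emph{record} $(\iota_u,k,r_u(k),\mu_u(k),z)$. We identify such quintuples with the positive integers through a fixed computable bijection. The agent stores the records it knows in a growing finite set $K_u$, and it draws its digits from $\mathrm{Bin}(4,y(K_u))$.

A \emph{filter} is a finite set $D$ of pairs $(\iota,\delta)$, where $\iota$ is a name and $\delta\in\mathbb Z$ is a guess for a clock offset. A local round $k$ is \emph{clear} for $D$ if $r_v(k+\delta)=0$ for all $(\iota,\delta)\in D$ and all agents $v$ named $\iota$. Agent $u$ \emph{can evaluate} $D$ up to $h$ if $K_u$ contains a record starting with $(\iota,j)$ whenever $(\iota,\delta)\in D$ and $1\le j\le h+\delta$. It then determines the clear rounds up to $h$ from the third entries of these records, using the least record if there is a choice.

A \emph{test} is a triple $(D,A,\rho)$ made of a filter, a finite set of positive integers and a positive integer. We fix an enumeration $(D_i,A_i,\rho_i)_{i\ge1}$ of all tests, and we let
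\[
f_i:=f_{A_i,\rho_i},\qquad \tau_i(m):=\sqrt{2m\ln(32Ni^2m^2/\eta)} .
\]
The code is given in Algorithm~\ref{alg:b}. Observe that old receptions are examined again whenever more filters can be evaluated on them.

\begin{algorithm}
\caption{The algorithm $\algb(N,\eta)$, as run by agent $u$}\label{alg:b}
\begin{algorithmic}[1]
\State Draw $\iota_u$ uniformly in $\set{1,\dots,\ceil{2N^2/\eta}}$; $K_u\gets\emptyset$
\For{local round $k=1,2,\dots$}
\State Draw a fair bit $r_u(k)$, and $z$ uniformly in $\set{1,\dots,\ceil{4N^42^{N+k}/\eta}}$
\State Add the record $(\iota_u,k,r_u(k),\mu_u(k),z)$ to $K_u$
\State If $r_u(k)=1$, send a fresh sample of $\mathrm{Bin}(4,y(K_u))$; otherwise send a blank
\State Store the multiset of digits received in this round
\For{all $i\le k$ and $h\le k$ such that $u$ can evaluate $D_i$ up to $h$}
\State Let $B_1,\dots,B_m$ be the digits received in the rounds $\le h$ that are clear for $D_i$
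\State If $m\ge1$ and $\sum_{j=1}^m\hat f_i(B_j)>\tau_i(m)$, add $\rho_i$ to $K_u$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

\begin{theo}\label{theo:main}
Fix an eventually strongly connected dynamic graph on at most $N$ agents, and any starting rounds. With probability at least $1-\eta$, the execution of $\algb(N,\eta)$ has the following properties.
\begin{description}
\item[Naming] The names $\iota_u$ are distinct.
\item[Validity] At all times, every element of every set $K_u$ is a record that some agent has created.
\item[Delivery] Every record created by an agent eventually belongs to every set $K_u$.
\end{description}
\end{theo}

\begin{proof}
Let $\mathcal F_0$ be the $\sigma$-field generated by all the names and all the bits $r_u(k)$. It determines which rounds are clear for each filter. Since the adversary is oblivious, it also determines who receives a digit from whom in each round. The integers $z$ and the coins used to draw the digits are independent of $\mathcal F_0$.

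We define four events, and then show that together they imply the three properties.

\smallskip\noindent
\emph{Event 1: the names are distinct.} It fails with probability at most $\eta/4$.

\smallskip\noindent
\emph{Event 2: every recurrent edge $(v,u)$ is present in infinitely many rounds in which $v$ is the only agent to speak.} Once all agents are active, each occurrence of the edge has this property with probability $2^{-n}$, independently of the others. So this event has probability one.

\smallskip\noindent
\emph{Event 3: all tests are concentrated.} Fix $u$ and $i$. List the digits $B_1,B_2,\dots$ that $u$ receives in the rounds that are truly clear for $D_i$. They are ordered by round, and within a round by a fixed order on the senders. Let $Y_j$ be the bias used by the sender of $B_j$. The event states that, for all $u$ and $i$ and all $m\ge1$ not exceeding the length of the list,
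\begin{equation}\label{eq:conc}
\Big|\sum_{j=1}^m\big(\hat f_i(B_j)-f_i(Y_j)\big)\Big|<\tau_i(m).
\end{equation}
Given $\mathcal F_0$, the round and the sender of each $B_j$ are fixed. Given also everything drawn before $B_j$, its law is $\mathrm{Bin}(4,Y_j)$. By Lemmas~\ref{lemma:est} and~\ref{lemma:azuma}, the event fails with probability at most
\[
N\sum_{i,m\ge1}\frac{\eta}{16Ni^2m^2}<\frac\eta4 .
\]

\smallskip\noindent
\emph{Event 4: no record is bad.} For $u\in V$ and $S\subseteq V$, consider the digits that $u$ receives in the rounds in which no member of $S$ speaks. Suppose that there are infinitely many of them. For each large $h$, form the vector, indexed by $v\in V$, of the proportions of these digits up to local round $h$ that were sent by $v$. Let $w^{u,S}$ be the lexicographically least limit point of these vectors. It is a probability vector that vanishes on $S$, and it is $\mathcal F_0$-measurable.

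Call an integer $\rho$ \emph{bad} if $I_\rho$ contains the ratio of two positive entries of some vector $w^{u,S}$. The intervals $I_\rho$ are disjoint, so at most $N^32^N$ integers are bad, and the set of bad integers is $\mathcal F_0$-measurable. Given $\mathcal F_0$ and its first four entries, the $k$-th record of an agent is uniform among at least $4N^42^{N+k}/\eta$ integers. Hence some agent creates a bad record with probability at most
\[
N\sum_{k\ge1}\frac{\eta\,N^32^N}{4N^42^{N+k}}=\frac\eta4 .
\]

\smallskip
The four events hold together with probability at least $1-\eta$, and we assume from now on that they do. Naming is Event~1.

For validity, we argue by induction on the insertions into the sets $K_u$. Suppose that test $i$ makes $u$ insert $\rho_i$. By induction and by naming, $u$ has determined the clear rounds correctly. Its sum is therefore taken over an initial part of the list in Event~3, and~\eqref{eq:conc} gives $\sum_jf_i(Y_j)>0$. By Lemma~\ref{lemma:sound}, $\rho_i$ was already in the set of one of the senders. By induction, some agent has created it.

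For delivery, let $K_u^\infty$ be the union of the successive values of $K_u$. Let $S$ be the set of agents that minimize $y(K_u^\infty)$. Since $y$ is injective, they all have the same limit set $K$. This set contains every record created by a member of $S$. It thus suffices to show that $S=V$.

Suppose that $S\ne V$. Then some recurrent edge goes from an agent outside $S$ to an agent $u\in S$. Consider the filter
\[
D:=\set{(\iota_v,\,s_u-s_v):v\in S}.
\]
A local round of $u$ is clear for $D$ exactly when no member of $S$ speaks in it. By Event~2, $u$ receives infinitely many digits in such rounds, so $w:=w^{u,S}$ is defined.

If $w_v>0$, then $v\notin S$ and $y(K_v^\infty)>y(K)$. By validity and Event~4, no element of $K_v^\infty$ is bad. Lemma~\ref{lemma:mix} therefore provides $\rho\notin K$ and a finite set $A$ such that
\[
c:=\sum_{v\in V}w_v\,f_{A,\rho}(y(K_v^\infty))>0 .
\]
Let $i$ be the index of the test $(D,A,\rho)$, and let $m_h$ be the number of digits that $u$ receives in clear rounds up to $h$. We have $m_h\to\infty$, and the bias of each agent $v$ converges to $y(K_v^\infty)$. Along a sequence of horizons $h$ for which the proportions converge to $w$, it follows that
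\[
\frac1{m_h}\sum_{j=1}^{m_h}f_i(Y_j)\longrightarrow c .
\]
Since $\tau_i(m)=o(m)$, inequality~\eqref{eq:conc} yields a horizon $h$ with $\sum_{j\le m_h}\hat f_i(B_j)>\tau_i(m_h)$.

Evaluating $D$ up to this $h$ requires finitely many records of members of $S$, and they all belong to $K=K_u^\infty$. So $u$ eventually runs test $i$ with horizon $h$ and inserts $\rho$. This contradicts $\rho\notin K$.
\end{proof}

\begin{coro}\label{coro:avg}
Given $N\ge n$ and $\eta\in(0,1/2)$, there is an algorithm with three-bit messages that achieves exact average consensus with probability at least $1-\eta$, for all real inputs, all starting rounds and every eventually strongly connected dynamic graph fixed in advance. If $n$ itself is known, then for any $\eps>0$ the agents can also, on the same event, decide irrevocably on a common value within $\eps$ of $\theta$.
\end{coro}

\begin{proof}
The stream of $u$ is the concatenation of self-delimiting codes of the numbers $2^{-j}\floor{2^j\theta_u}$, for $j=1,2,\dots$ For each name, an agent decodes the longest prefix of the corresponding stream that it knows. Its estimate is the mean, over the names for which it has decoded a number, of the last number decoded. By Theorem~\ref{theo:main}, this mean eventually has one term per agent, and each term converges to the input of that agent.

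If $n$ is known, fix $j\ge1$ with $2^{-j}\le\eps$. An agent waits until it knows the $j$-th number of $n$ streams, and decides on their mean.
\end{proof}

In the same way, if the inputs are finite strings, the outputs can be made to stabilize on any computable function of their multiset, and in particular on $n$.

\section{Unknown network size}\label{sec:nobound}

The bound $N$ affects the parameters of $\algb$ but not its alphabet. An extremely crude random bound on $n$ is therefore enough, and very few bits are needed to name it.

\begin{theo}\label{theo:nobound}
Let $\eta\in(0,1/2)$, and let $g$ be a non-decreasing unbounded function from the positive integers to themselves. There is an algorithm that uses no information on $n$ and has the following property. For all real inputs, all starting rounds and every eventually strongly connected dynamic graph fixed in advance, with probability at least $1-\eta$, it achieves exact average consensus and all its messages have at most $\log g(n)+O(1)$ bits.
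\end{theo}

\begin{proof}
Let $\lambda:=\ln(4/\eta)>2$. Choose integers $N_1<N_2<\cdots$ such that
\[
N_1\ge\lambda,\qquad N_{j+1}\ge4\lambda N_j/\eta,\qquad g(N_j)\ge j+1 .
\]
Each agent draws a level $L_u\ge1$ with $\Pr[L_u>j]=\lambda/N_j$ for all $j\ge1$. An agent at level $j$ runs the algorithm of Corollary~\ref{coro:avg} with parameters $N_j$ and $\eta/2$. It attaches $j$ to all its messages, blanks included, and treats the symbols of other levels as blanks. When it hears higher levels, it adopts the highest one and restarts in the next round with fresh randomness.

Let $L:=\max_uL_u$, and let $j$ be the least index with $N_j\ge n$. Then $j\le g(n)$. If $j\ge2$, we have $\Pr[L<j]=(1-\lambda/N_{j-1})^n\le\eta/4$. Moreover, $\Pr[L>j+1]\le n\lambda/N_{j+1}\le\eta/4$. So with probability at least $1-\eta/2$, both $N_L\ge n$ and $L\le g(n)+1$ hold. The second inequality gives the bound on the message length.

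Every agent eventually reaches level $L$. The round in which it does so depends only on the dynamic graph, the starting rounds and the initial levels. Conditionally on these levels, the computation at level $L$ is thus an execution of $\algb(N_L,\eta/2)$ with fixed starting rounds. Corollary~\ref{coro:avg} completes the proof.
\end{proof}

\section{Omniscient adversary}\label{sec:omni}

We now exchange the order of the quantifiers. In this section, inputs lie in $[0,1]$, all agents start in round $1$, and each agent reads its random choices from a private tape. An algorithm is \emph{$(N,\eps,\eta)$-uniform} if the following holds for every set of at most $N$ agents and all inputs. There is an event on the tapes, of probability at least $1-\eta$, on which \emph{every} eventually strongly connected dynamic graph yields an execution that $\eps$-computes the average.

This is correctness against an adversary that reads the tapes. The algorithm $\mathcal R$ of~\cite{CL18} is uniform, because its final estimate depends only on the initial draws.

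\begin{theo}\label{theo:lower}
Let $0<\eps\le1/30$ and $N\ge\eps^{-24}$. The alphabet of every $(N,\eps,1/3)$-uniform algorithm has at least $2^{-16}\eps^{-2}\log N$ symbols, even if the inputs are restricted to $\set{0,1}$.
\end{theo}

In the proof, the adversary builds a small group of agents that keep exchanging symbols among themselves forever. All other agents are connected to this group, but they only supply symbols that the group would have received anyway. Few agents can prevent this construction, so the output of the group depends on a small sample of the population.

\subsection{Relays}

Fix an algorithm with an alphabet $\Sigma$ of size $Q$. A \emph{machine} is an agent whose input and tape have been fixed. Fix a finite set $P$ of machines and a subset $R\subseteq P$ with $\abs R\ge10Q^3$. For $W\subseteq P$, let $\theta(W)$ be the average input in $W$. Call $W$ \emph{good} if every eventually strongly connected dynamic graph on $W$ yields an execution that $\eps$-computes $\theta(W)$. All choices below are made by fixed deterministic rules.

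A \emph{letter} is a subset of $\Sigma$ with at most two elements. A machine \emph{reads} a letter if, apart from its own message, it receives exactly one copy of each element of that letter. It is \emph{idle} if it reads $\emptyset$. We only use executions in which every machine reads a letter in certain rounds $t_1<t_2<\cdots$, called \emph{slots}, and is idle in all other rounds. The \emph{history} of a machine is the word formed by the letters that it has read in the slots so far. Note that a machine is not affected by being heard.

\begin{lemma}\label{lemma:slots}
The slots can be chosen so that, after any history, each machine of $P$ sends the same symbol in all later slots, up to and including the first one in which it is not idle.
\end{lemma}

\begin{proof}
Let $H_{-1}$ be the set of all rounds. Suppose that $t_1,\dots,t_i$ and an infinite set $H_{i-1}$ have been chosen, where $i\ge0$ and $t_0:=0$. There are finitely many pairs made of a machine and a history of length $i$. For each pair, the symbol sent in round $t>t_i$, if the machine has been idle since $t_i$, is a function of $t$ with values in $\Sigma$. Choose an infinite set $H_i\subseteq H_{i-1}\cap(t_i,\infty)$ on which all these functions are constant, and let $t_{i+1}:=\min H_i$. All slots after $t_i$ belong to $H_i$.
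\end{proof}

We say that the machine \emph{holds} this symbol. An \emph{$\set{a,b}$-extension} of a history is obtained by appending finitely many letters, possibly none, each equal to $\emptyset$ or to $\set{a,b}$. Here $a=b$ is allowed. A machine is \emph{locked on $(a,b;c)$} if every $\set{a,b}$-extension of its history has a further $\set{a,b}$-extension after which it holds $c$. This property is preserved by $\set{a,b}$-extensions. To \emph{serve} such a machine is to make it read $\set{a,b}$ once, and then follow an $\set{a,b}$-extension after which it holds $c$.

Every history has an $\set{a,b}$-extension after which the machine is locked on $(a,b;c)$ for some $c$. Indeed, choose an extension that minimizes the set of symbols that the machine can hold after further $\set{a,b}$-extensions. This set cannot shrink any more, so any of its elements will do.

Apply this to the histories $\emptyset^i$. For each machine and each pair $\set{a,b}$, one symbol $c$ works for infinitely many $i$, and hence for all $i$. Let $a*b$ be a symbol that has this property for at least $\abs R/Q\ge10Q^2$ machines of $R$, and call these machines \emph{$\set{a,b}$-relays}. The operation $*$ is commutative.

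To \emph{recruit} an $\set{a,b}$-relay is to take one that is still unused, and thus has always been idle, to lock it on $(a,b;a*b)$, and to make it hold $a*b$. This is possible whenever other machines hold $a$ and $b$. Our constructions use at most $2Q^2+6Q+1<10Q^2$ machines of $R$ in total, so unused relays never run out.

\begin{lemma}\label{lemma:alg}
Let $T\subseteq\Sigma$ be non-empty and closed under $*$. There is a non-empty closed set $C\subseteq T$ such that:
\begin{enumerate}[label=(\roman*)]
\item for all $a\in T$ and $b\in C$, the sequence $a,\ a*b,\ (a*b)*b,\dots$ enters $C$;
\item the directed graph on $C$ with edges $a\to a*b$, for $a,b\in C$, is strongly connected.
\end{enumerate}
In particular, every element of $C$ is a product of two elements of $C$.
\end{lemma}

\begin{proof}
The set $T$ satisfies (i). Let $C$ be a minimal non-empty closed subset that satisfies (i), and let $C'$ be a strongly connected component of its graph with no outgoing edge. Then $C'*C\subseteq C'$, so $C'$ is closed. By commutativity, $C*C'\subseteq C'$. For $b\in C'$, the sequence in (i) thus enters $C'$ at most one step after it enters $C$. By minimality, $C'=C$. The last claim holds because every vertex of this graph has an incoming edge.
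\end{proof}

For each non-empty closed set $T$, we fix such a set $C$ and an element $b\in C$. A machine is \emph{tame} for $T$ if $f*b\in T$ for every symbol $f$ that it can hold after a $\set b$-extension of its current history.

\begin{lemma}\label{lemma:hide}
Consider a finite execution that has used at most $Q^2+3Q+1$ machines of $R$, and a non-empty closed set $T$ each of whose symbols is held by one of these machines. These data determine an extended real number $o$ with the following property. Let $W$ be any set with $R\subseteq W\subseteq P$ that contains both ends of every edge used so far, self-loops aside. If $W$ is good and all its machines are tame for $T$, then $\abs{o-\theta(W)}\le\eps$.
\end{lemma}

\begin{proof}
For each non-empty letter $\set{a,a'}\subseteq C$, recruit two $\set{a,a'}$-relays. These machines, at most $Q(Q+1)$ in number, form the \emph{core}. From then on, serve the core machines one at a time, in a fixed cyclic order, forever. Each symbol of $C$ is the output of at least two of them, so in every slot it is held by an idle core machine. This schedule is therefore feasible within the core. It fixes the infinite history of each core machine, independently of $W$. Let $o$ be the upper limit of the estimate of the first core machine, an undefined estimate counting as $0$.

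It remains to extend this schedule to an eventually strongly connected dynamic graph on $W$, without changing the histories of the core machines.

When the core has been recruited, choose for every other machine $u\in W$ a $\set b$-extension after which it is locked on some $(b,b;f_u)$ and holds $f_u$. Since $u$ is tame, $f_u*b\in T$. For each symbol of the form $f_u$, set aside one machine $u$ that yields it. Let $F$ be the closure of the set of these symbols under the map $f\mapsto f*b$. For each $f\in F$, select a distinct unused $\set{f,b}$-relay that has not been set aside. At most $2Q$ machines are set aside or selected.

The machines outside the core that were not selected follow their chosen extensions, with $b$ supplied by the core. We then recruit the selected relays, in increasing order of the number of multiplications by $b$ needed to obtain $f$. When the turn of $f$ comes, it is held by a machine that was set aside or by an earlier relay.

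Every machine $u\in W$ is now locked, with a letter $X_u$ and an output $c_u$. Let $H$ be the directed graph on $W$ with an edge $(v,u)$ whenever $v\ne u$ and $c_v\in X_u$. By Lemma~\ref{lemma:alg}(ii), the core is strongly connected in $H$. Every other machine has $b$ in its letter, so it has an in-neighbor in the core. Its output lies in $F$. Successive multiplications by $b$, which are performed by the selected relays, bring this output into $T$, and then into $C$ by Lemma~\ref{lemma:alg}(i). So it has a path to the core. Hence $H$ is strongly connected.

While the core follows its schedule, we go through the edges $(v,u)$ of $H$ cyclically, forever. If $u$ is in the core, we wait for the next slot in which it reads $X_u$. Then $v$ is idle and holds $c_v$, and we let $v$ be the machine that supplies this symbol. If $u$ is not in the core, we wait for a slot in which $v$ is idle, and we serve $u$, taking the first copy of $c_v$ from $v$. The symbols of $X_u$ are available from other idle machines throughout, since machines outside the core are served one at a time.

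Every edge of $H$ is thus recurrent, and the histories of the core machines are unchanged. As $W$ is good, $\abs{o-\theta(W)}\le\eps$.
\end{proof}

\subsection{Lower bound}

Suppose that $P$ is the disjoint union of $R,P_1,\dots,P_m$. For a set $W$ with $R\subseteq W\subseteq P$, let $W_i:=W\cap(R\cup P_1\cup\dots\cup P_i)$.

\begin{lemma}\label{lemma:query}
There is a deterministic procedure with $m$ stages and the following properties. In stage $i$, it is given $W_{i-1}$, and it asks adaptively whether some machines of $P_i$ belong to $W$, each at most once. It then returns a value $o_i$, which is within $\eps$ of $\theta(W_i)$ if $W_i$ is good. Over all stages, it receives at most $Q$ positive answers.
\end{lemma}

\begin{proof}
The procedure builds a finite execution and a growing closed set $T$. To \emph{stock} a product $a*a'$, it recruits $Q+2$ of the $\set{a,a'}$-relays and adds $a*a'$ to $T$. To \emph{saturate} $T$, it stocks missing products of elements of $T$ until $T$ is closed. Initially, it takes one machine of $R$, which holds some symbol $a$, stocks $a*a$, and saturates.

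In stage $i$, the candidates are the machines of $W_{i-1}\cup P_i$ that are not known to be outside $W$. As long as some candidate is not tame for $T$, the procedure takes the first such machine $u$ and, if it does not yet know the answer, asks whether $u\in W$. If $u\notin W$, it discards $u$. If $u\in W$, it performs a \emph{growth step}. It makes $u$ follow a $\set b$-extension after which it holds a symbol $f$ with $f*b\notin T$, then stocks $f*b$ and saturates.

Each growth step enlarges $T$, so there are at most $Q$ of them. This bounds the number of positive answers, and shows that each stage ends. A growth step changes the symbol of at most one machine of the stock, namely $u$. Hence each symbol of $T$ always keeps at least two holders in the stock, and all the steps above are feasible. At most $1+Q(Q+2)+Q$ machines of $R$ are used.

At the end of stage $i$, only machines of $W_i$ have communicated, and all machines of $W_i$ are tame. The procedure returns the value given by Lemma~\ref{lemma:hide}. The next stage resumes from the finite execution built so far.
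\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
We may assume that $Q\le\eps^{-2}\log N$. Let $M$ be the least even integer with $M\ge\sqrt N$, and let $m:=\floor{\frac12\log N}-2$. We have $\eps^{-6}\le N^{1/4}$, and $10\log^3N\le N^{1/4}$ since $N\ge30^{24}$. It follows that
\[
M\ge10Q^3,\qquad M\ge\eps^{-2},\qquad 2^{m+1}M\le N,\qquad m\ge\tfrac14\log N .
\]
Take disjoint sets of agents with $\abs R=M$ and $\abs{P_i}=2^iM$ for $1\le i\le m$. In each of them, half of the inputs are $0$ and half are $1$.

Let $\delta:=9\eps$. Under the law $\mathbb P_0$, the set $W$ contains $R$, and contains each other agent independently with probability $1/2$. The laws $\mathbb P_i^{\pm}$ differ from $\mathbb P_0$ only on $P_i$. There, agents with input $1$ are included with probability $1/2\pm\delta$, and agents with input $0$ with probability $1/2\mp\delta$.

Under $\mathbb P_i^\pm$, the sum $\sum_{u\in W_i}(\theta_u-1/2)$ has mean $\pm2^{i-1}M\delta$ and variance at most $2^{i-3}M$. Since $\abs{W_i}\le2^{i+1}M$, Chebyshev's inequality gives
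\[
\mathbb P_i^\pm\big[\pm(\theta(W_i)-\tfrac12)\ge\delta/8\big]\ge1-\frac1{M\delta^2}\ge\frac{80}{81}.
\]

Each fixed set of agents is good with probability at least $2/3$ over the tapes. By averaging, we can fix the tapes so that $W_i$ is good with probability at least $2/3$ when $i$ and the sign are uniform and $W$ has law $\mathbb P_i^\pm$. Apply Lemma~\ref{lemma:query} to the resulting machines. As $\delta/8>\eps$, the value $o_i-1/2$ has the chosen sign with probability at least $2/3-1/81=53/81$. Hence
\begin{equation}\label{eq:adv}
\frac1m\sum_{i=1}^m\Big(\mathbb P_i^+[o_i>\tfrac12]-\mathbb P_i^-[o_i>\tfrac12]\Big)\ge\frac{25}{81}>\frac3{10}.
\end{equation}

Let $q_i$ be the expected number of positive answers in stage $i$ under $\mathbb P_0$. Then $\sum_iq_i\le Q$, and stage $i$ asks $2q_i$ questions on average. The value $o_i$ is a function of $W_{i-1}$ and of the answers in stage $i$. We compare the laws of these data under $\mathbb P_0$ and under $\mathbb P_i^\pm$ by the chain rule for relative entropy. The set $W_{i-1}$ contributes nothing, and each question contributes $-\frac12\ln(1-4\delta^2)\le4\delta^2$. The relative entropy of the first law with respect to the second is thus at most $8\delta^2q_i$. By Pinsker's inequality, their total variation distance is at most $2\delta\sqrt{q_i}$.

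The $i$-th term in~\eqref{eq:adv} is therefore at most $4\delta\sqrt{q_i}$. By concavity, $3/10\le36\eps\sqrt{Q/m}$, and so
\[
Q\ge\frac{m}{(120\eps)^2}\ge2^{-16}\,\frac{\log N}{\eps^2}.\qedhere
\]
\end{proof}

An execution that achieves exact average consensus $\eps$-computes the average for every $\eps>0$. Taking $\eps=N^{-1/24}$ shows that, for $N\ge30^{24}$, exact consensus against an omniscient adversary requires at least $\frac1{12}\log N-16$ bits per message.

\subsection{Upper bound}

\begin{theo}\label{theo:upper}
Fix $\eta\in(0,1/2)$. For all $N\ge2$ and $\eps\in(0,1/2)$, there is an $(N,\eps,\eta)$-uniform algorithm whose messages have $\log\log N+O(\log(1/\eps))$ bits. The implied constant depends only on $\eta$.
\end{theo}

\begin{proof}
Let $d$ and $M$ be integers to be chosen. Agent $u$ draws a name $\iota_u$ uniformly in $\set{1,\dots,M}$, and a level $L_u\in\set{0,\dots,\ceil{\log N}}$ with $\Pr[L_u\ge j]=2^{-j}$ on this range. Let $S_J:=\set{u:L_u\ge J-d}$ and $J^*:=\max_uL_u$.

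Put $c:=\ceil{\log(8/\eta)}$. The level $J^*$ is within $c$ of $\floor{\log n}$, except with probability at most $e^{-2^c}+2^{-c}\le\eta/4$. For a fixed $J$ in this range, $S_J$ contains each agent independently with probability $p=\min\set{1,2^{d-J}}$. We have $np\le2^{d+c+1}$, and either $S_J=V$ or $np\ge2^{d-c}$. In the second case, apply Chebyshev's inequality to $\abs{S_J}$ and to $\sum_{u\in S_J}(\theta_u-\theta)$. It shows that $S_J$ is non-empty with average within $\eps/2$ of $\theta$, except with probability at most $20/(\eps^2np)$. Two members of $S_J$ share a name with probability at most $(np)^2/M$.

By a union bound over $J$, we can choose $2^d=O(\eps^{-2})$ and $M=O(\eps^{-4})$ so that the following event has probability at least $1-\eta$: the names in $S_{J^*}$ are distinct, and its average is within $\eps/2$ of $\theta$. This event depends only on the tapes, and we assume that it holds.

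Let $q:=\ceil{2/\eps}$ and $z_u:=\floor{q\theta_u}$. Each agent stores and broadcasts a tuple $(J,\lambda,k,s,\iota)$, initially $(L_u,\iota_u,0,z_u,0)$. In every round, it adopts the lexicographically largest tuple received. If $u\in S_J$, it then applies the first applicable rule below, if there is one.
\begin{enumerate}[label=(\alph*)]
\item If $\iota_u>\lambda$, move to $(J,\iota_u,0,z_u,0)$.
\item If $\iota_u<\lambda$, $k\equiv0\pmod3$, $k<3M$, and $u$ has never applied (d) with this pair $(J,\lambda)$, move to $(J,\lambda,k+1,s+z_u,\iota_u)$.
\item If $\iota_u=\lambda$ and $k\equiv1\pmod3$, increment $k$.
\item If $\iota_u=\iota$ and $k\equiv2\pmod3$, increment $k$.
\end{enumerate}
The estimate is $s/(q(\ceil{k/3}+1))$. We always have $k\le3M$ and $s\le q(M+1)$. So there are $O(qM^4\log N)$ tuples, which gives the message length.

Tuples only increase. By eventual strong connectivity, all agents end with the same tuple, and no rule applies to it. Its first entry is $J^*$, and by (a) its second entry $\lambda$ is the largest name in $S_{J^*}$. By (c) and (d), its counter $k$ is a multiple of $3$.

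This final tuple descends from the tuple with counter $0$ created by the agent of $S_{J^*}$ named $\lambda$, through $k/3$ triples of steps (b), (c), (d). In each triple, (b) and (d) are applied by the same member of $S_{J^*}$. By the condition in (b), no member does so in two triples. In particular, $k<3M$.

Since (b) no longer applies, every member of $S_{J^*}$ not named $\lambda$ has applied (d) to a tuple starting with $(J^*,\lambda)$, with a counter $k'<k$ such that $k'\equiv2\pmod 3$. Only the member named $\lambda$ creates such tuples, and it creates at most one for each $k'$. This tuple is therefore an ancestor of the final one. Consequently, $s=\sum_{u\in S_{J^*}}z_u$ and $k/3+1=\abs{S_{J^*}}$. The final estimate is within $1/q\le\eps/2$ of the average of $S_{J^*}$, and so within $\eps$ of $\theta$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Given a bound on their number, anonymous agents that broadcast three bits per round can exchange unlimited data against an oblivious adversary, with an arbitrarily small probability of failure. They can thus reach exact average consensus on precisely the eventually strongly connected dynamic graphs. If the adversary knows their random choices, the optimal message length for accuracy $\eps$ becomes $\log\log N+\Theta(\log(1/\eps))$, up to an additive constant, in the range of Theorem~\ref{theo:lower}.

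Several questions remain open. We do not know whether a fixed alphabet suffices when no bound on $n$ is known, or when success is required with probability one. Nor do we know whether six symbols can be reduced to two. Finally, it would be interesting to keep the guarantees of Theorem~\ref{theo:main} with an algorithm that is efficient whenever the network happens to be well connected.

\end{document}
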